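\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\var}{\mathrm{var}}

\title{A Short Proof of Double Robustness for an Instrumental Variable Estimator of the Average Treatment Effect in Time-to-Event Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Talisa and Chang (2025) proposed an instrumental variable estimator of the average treatment effect for right-censored outcomes. Their main theorem bounds its error by three products of nuisance errors. That theorem is false as printed: it omits the leading sampling term, its first product does not control the bias, and its hypotheses are insufficient. We give counterexamples and prove a corrected theorem for the same estimator, with an exact remainder, in discrete, continuous or mixed time. The proof rests on the product rule for functions of bounded variation. It needs no martingale theory, product-integral calculus, Taylor expansion or prior derivation of the influence function. The efficient influence function follows from the same remainder formula.
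\end{abstract}

\section{Introduction}\label{s:intro}
When treatment is chosen on grounds that the data do not record, covariate adjustment cannot recover its effect on survival, but an instrumental variable (IV) may do so. Li, Talisa and Chang (2025), hereafter LTC, took this approach in a study of hydrocortisone in septic shock. They constructed a one-step estimator of the average treatment effect (ATE) on the cumulative incidence scale. Their main result, Theorem 3, is the basis for its double robustness and efficiency.

The closest earlier results treat the instrument and the censoring separately. For uncensored outcomes, Wang and Tchetgen Tchetgen (2018) obtained the efficient influence function (EIF) and multiple robustness; see also Qiu et al.\ (2021). For censored outcomes without an instrument, Westling et al.\ (2024) and Rytgaard et al.\ (2023) expressed the bias as an integral of one nuisance error against another. The usual tool for that calculation is the Duhamel equation for product integrals (Gill and Johansen, 1990). Ying (2023) developed a general theory for such cross integrals and explained the role of total variation norms. Lee et al.\ (2023) combined an instrument with censoring for the local, rather than the average, treatment effect.

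This paper has three parts. (1) We show that the printed theorem is false, so that no proof of it exists, and state a correction. (2) We give a short proof of the corrected theorem. Its starting point is that the ratio $\hat S(t)/\hat S(s)$ of fitted survival probabilities is a distribution function in $s$ and absorbs the fitted hazard. The product rule then gives the exact bias, and monotonicity gives the bounds, with no uniform lower bound on survival. (3) We deduce the EIF from the bias formula, so that no separate differentiation of the ratio or of the product integral is needed.

The survival ratio and the cross integral both appear in Westling et al.\ (2024), and our equation (\ref{e:dm}) is an elementary form of the Duhamel equation. Reading an EIF off a second-order remainder is also a known device (Kennedy, 2022). Our contribution is the corrected statement and the economy of its proof. We have not seen the supplementary proofs of LTC, so our comparison is with the literature above.

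Sections \ref{s:set} and \ref{s:id} give the setting and identification. Section \ref{s:est} states the results, with theorems numbered as in LTC. Section \ref{s:ex} contains the counterexamples, and Section \ref{s:dis} discusses scope. All remaining proofs are in the Supplementary Materials below.

\section{Setting and Notation}\label{s:set}
\subsection{Time-to-event outcomes}
We observe $n$ independent copies of $O=(\tilde T,\Delta,A,X,Z)\sim P$. Here $X$ is a covariate vector, $A$ a binary treatment and $Z$ a binary instrument. For a failure time $T>0$ and a censoring time $C\ge0$, we have $\tilde T=T\wedge C$ and $\Delta=\ind(T\le C)$. The confounder $U$ is unobserved. Put $N(s)=\Delta\,\ind(\tilde T\le s)$.

Suppressing the argument $X$, write for $z=0,1$
\begin{align*}
\gamma_z&=\Pr(Z=z\mid X), & \pi_z&=\Pr(A=1\mid Z=z,X),\\
F_z(s)&=\Pr(T\le s\mid Z=z,X), & G_z(s)&=\Pr(C>s\mid Z=z,X).
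\end{align*}
Let $S_z=1-F_z$, let $f^-(s)=f(s^-)$, and let $d\Lambda_z=dF_z/S_z^-$ be the hazard. Contrasts in the instrument are written $\nabla f_z=f_1-f_0$. A time $t$ is fixed throughout, and integrals run over $(0,t]$ unless stated otherwise.

\subsection{Causal estimand}
Let $R=\ind(T\le t)$, and let $R^a$ be its potential value under treatment $a$. The ATE is $\Psi=E(R^1-R^0)$. Define
\[
\Psi^R_X=\nabla F_z(t),\qquad \Psi^A_X=\nabla\pi_z,\qquad \Psi_X=\Psi^R_X/\Psi^A_X .
\]

\section{Identification of Average Treatment Effect}\label{s:id}
The assumptions of LTC are the following, all understood almost surely.
\begin{itemize}
\item[A1.] The observed treatment and outcome equal their potential values at the realized instrument and treatment.
\item[A2.] $\mathrm{cov}(Z,A\mid X)\ne0$; equivalently, under A3, $\Psi^A_X\neq0$.
\item[A3.] $\gamma_z>0$, $0<\pi_z<1$ and $\Pr(C>t\mid X,A)>0$.
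\item[A4.] $T\indep C\mid(X,A)$.
\item[A5.] The potential outcomes $R^{a,z}=R^a$ do not depend on $z$.
\item[A6.] $R^a\indep(Z,A)\mid(X,U)$ for $a=0,1$.
\item[A7.] Either (1) $Z\indep U\mid X$ and $\nabla E(A\mid Z=z,X,U)=\Psi^A_X$, or (2) $\mathrm{cov}(R^0,Z\mid X)=0$ and $E(R^1-R^0\mid X,U)=E(R^1-R^0\mid X)$.
\end{itemize}

\begin{thm}\label{t:id}
Under A1--A3 and A5--A7, $\Psi_X=E(R^1-R^0\mid X)$. Hence $|\Psi_X|\le1$ and $\Psi=E(\Psi_X)$.
\end{thm}

The estimator of LTC conditions its survival curves on $(Z,X)$, whereas A4 conditions on $(X,A)$. This mismatch can make it inconsistent (Example 3). We therefore replace A4 by
\begin{itemize}
\item[A4$'$.] $T\indep C\mid(Z,X)$, with $S_z(t)>0$ and $G^-_z(t)>0$.
\end{itemize}
The two inequalities say that the denominators in the EIF of LTC are nonzero. We use the independence only through the relations
\begin{equation}\label{e:obs}
E\{dN\mid Z,X\}=G_Z^-\,dF_Z,\qquad \Pr(\tilde T\ge s\mid Z,X)=G_Z^-(s)S_Z^-(s).
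\end{equation}
Section \ref{s:dep} treats censoring that depends on treatment.

\section{The One-Step Estimator}\label{s:est}
\subsection{The estimator and its exact bias}
A \emph{fit} consists of probabilities $\hat\gamma_z,\hat\pi_z$, a distribution function $\hat F_z$ with $\hat F_z(0)=0$, and a survival function $\hat G_z$, all depending measurably on $X$. We require $\hat\gamma_z$, $\hat S_z(t)$, $\hat G_z^-(t)$ and $\hat\Psi^A_X$ to be nonzero. Hats on derived quantities, including $\hat\Lambda_z$, mean that they are computed from the fit. Expectations and norms hold the fit fixed. Put
\[
\hat q_z(s)=\frac{\hat S_z(t)}{\hat S_z(s)},\qquad
\hat J=\int\frac{\hat q_Z(s)}{\hat G_Z^-(s)}\bigl\{dN(s)-\ind(\tilde T\ge s)\,d\hat\Lambda_Z(s)\bigr\}.
\]
The estimator of LTC is $\Psi_{os}=\Pn\hat\phi$, where $\Pn$ is the sample mean and
\[
\hat\phi=\hat\Psi_X+\frac{\hat D^R-\hat\Psi_X\hat D^A}{\hat\Psi^A_X},\qquad
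\hat D^R=\frac{2Z-1}{\hat\gamma_Z}\,\hat J,\qquad
\hat D^A=\frac{2Z-1}{\hat\gamma_Z}(A-\hat\pi_Z).
\]
The same symbols without hats use the true nuisances, and $D=\phi-\Psi$.

\begin{lem}[Exact bias]\label{l:bias}
Suppose (\ref{e:obs}) holds and $\Psi^A_X\ne0$. For any fit, set
\[
v_z=\gamma_z/\hat\gamma_z,\qquad w_z=v_zG_z^-/\hat G_z^-,\qquad m_z=\hat q_z\,(F_z-\hat F_z).
\]
Then $r(X)=E(\hat\phi\mid X)-\Psi_X$ satisfies
\begin{equation}\label{e:bias}
\hat\Psi^A_X\,r(X)=\nabla\Bigl\{\int(w_z-1)\,dm_z-\hat\Psi_X(v_z-1)(\pi_z-\hat\pi_z)\Bigr\}
+(\hat\Psi_X-\Psi_X)(\hat\Psi^A_X-\Psi^A_X).
\end{equation}
\end{lem}

\subsection{Efficient influence function}\label{s:eif}
We work in the nonparametric model for $O$, with paths $dP_\eps=(1+\eps h)\,dP$. The score $h$ is bounded, has mean zero, and depends only on $X$ on the set $\{|\Psi^A_X|<c_h\}$ for some $c_h>0$. The last restriction keeps the denominator nonzero along the path, and it is void if $|\Psi_X^A|$ is bounded away from zero. These scores form a dense linear subspace of the mean-zero functions in $L_2(P)$: replace a bounded $h$ by $E(h\mid X)$ on that set and let $c_h\downarrow0$.

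Under $P_\eps$, the curve $F_z$ is the one with the observable hazard $E(dN\mid Z=z,X)/\Pr(\tilde T\ge s\mid Z=z,X)$. This hazard is at most that of $\tilde T$, so $S_z^->0$ on $[0,t]$, and the second relation in (\ref{e:obs}) defines $G_z^-$. Thus (\ref{e:obs}) holds along the path, and $\Psi(P_\eps)$ is defined as the mean of $\Psi_X$ under $P_\eps$.

\begin{thm}\label{t:eif}
Assume A1--A3, A4$'$, A5--A7 and $E(D^2)<\infty$. Then $E(D)=0$ and $\Psi(P_\eps)=\Psi+\eps E(Dh)+o(\eps)$ along each of these paths. Hence $D$ is the EIF of $\Psi$.
\end{thm}

\subsection{Double robustness and asymptotic properties}
Let $\|\cdot\|$ be the $L_2(P)$ norm. For a function $f$ on $[0,t]$, let $|f|_\infty$ be its supremum norm and let $|f|_V$ be $|f|_\infty$ plus its total variation. When $f$ also depends on $X$, write $\|f\|_{\sup}=\|\,|f|_\infty\|$ and $\|f\|_{\var}=\|\,|f|_V\|$. With $g_z=\gamma_zG_z^-$, define
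\begin{align*}
b_z&=\min\bigl\{\|g_z-\hat g_z\|_{\sup}\|F_z-\hat F_z\|_{\var},\ \|g_z-\hat g_z\|_{\var}\|F_z-\hat F_z\|_{\sup}\bigr\},\\
\rho_n&=\sum_{z}\bigl\{b_z+\|\gamma_z-\hat\gamma_z\|\,\|\pi_z-\hat\pi_z\|\bigr\}+\|\hat\Psi_X-\Psi_X\|\,\|\hat\Psi^A_X-\Psi^A_X\|.
\end{align*}
Consider the following conditions, of which C1 and C2 need only hold with probability tending to one.
\begin{itemize}
\item[C1.] $\hat\phi$ belongs to a fixed $P$-Donsker class.
\item[C2.] $\hat\gamma_z$, $\hat G^-_z(t)$ and $|\hat\Psi^A_X|$ are at least a constant $c>0$.
\item[C3.] $\|\delta\|=o_p(1)$, where $\delta=\sum_z\bigl(|\hat\gamma_z-\gamma_z|+|\hat\pi_z-\pi_z|+|\hat F_z-F_z|_\infty+|\hat G^-_z-G^-_z|_\infty\bigr)$.
\end{itemize}
LTC impose their Donsker condition informally, on the nuisance estimators. Condition C1 is its usual precise form. Section S6 shows how to check it on the nuisances and how sample splitting removes it.

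\begin{thm}\label{t:main}
Assume A1--A3, A4$'$, A5--A7, C1 and C2, and let $\mathcal R_n=E\{r(X)\}$ with $r$ as in (\ref{e:bias}). Then $\mathcal R_n=O_p(\rho_n)$ and
\begin{equation}\label{e:a}
\Psi_{os}-\Psi=\mathcal R_n+O_p(n^{-1/2}).
\end{equation}
If C3 also holds, then
\begin{equation}\label{e:b}
\Psi_{os}-\Psi=\Pn D+\mathcal R_n+o_p(n^{-1/2})=\Pn D+O_p(\rho_n)+o_p(n^{-1/2}).
\end{equation}
\end{thm}

Every factor in $\rho_n$ is bounded. So (\ref{e:a}) gives double robustness: $\Psi_{os}$ is consistent if one factor in each of the three products tends to zero, and for the first product the supremum norm suffices. Under C3, $\Psi_{os}$ is asymptotically linear with influence function $D$ if and only if $\mathcal R_n=o_p(n^{-1/2})$. In that case $\sqrt n(\Psi_{os}-\Psi)$ converges in law to $N\{0,E(D^2)\}$.

For comparison, LTC assert that
\begin{equation}\label{e:printed}
\Psi_{os}-\Psi=O_p(\rho_n^\circ)+o_p(n^{-1/2}),
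\end{equation}
where $\rho_n^\circ$ is $\rho_n$ with $b_z$ replaced by $\|\int(g_z-\hat g_z)\,ds\|\,\|F_z(t)-\hat F_z(t)\|$. They assume A1--A7, Donsker nuisance estimators and nonzero denominators. Theorem \ref{t:main} makes four changes. It restores the sampling term, which equals $\Pn D$ to first order under C3; it bounds the denominators away from zero; it replaces the first product; and it uses A4$'$. Each change repairs a failure exhibited in Section \ref{s:ex}.

\subsection{Censoring that depends on treatment}\label{s:dep}
In the simulations of LTC, censoring is generated from $(A,X)$. This case calls for one more term in the estimator. Let $F_{az}$ and $G_{az}$ be the curves conditional on $(A=a,Z=z,X)$. Given fits of them, put
\[
\hat F_z=\hat\pi_z\hat F_{1z}+(1-\hat\pi_z)\hat F_{0z},\qquad \hat\kappa_z=\hat F_{1z}(t)-\hat F_{0z}(t).
\]
Compute $\hat J$ from $\hat F_{AZ}$ and $\hat G_{AZ}$, and add $\hat\kappa_Z\hat D^A/\hat\Psi^A_X$ to $\hat\phi$.

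\begin{cor}\label{c:dep}
Replace A4$'$ by $T\indep C\mid(A,Z,X)$, with $S_{az}(t)>0$ and $G^-_{az}(t)>0$. Then Theorems \ref{t:eif} and \ref{t:main} hold for the modified $\hat\phi$, its value $\phi$ at the truth and its conditional bias $r$. The curves in C2, C3 and $\rho_n$ are now indexed by $(a,z)$, and $b_z$ becomes $b_{0z}+b_{1z}$.
\end{cor}

\section{Counterexamples to the Printed Theorem}\label{s:ex}
In all three examples $X$ and $U$ are constant, $\gamma_z=1/2$, $\pi_z=1/4+z/2$, and A1--A7 hold. The fits are deterministic and equal the truth except where specified. In the first two, $t=1$, and $T=T^0=T^1$ and $C$ are standard exponential, independent of each other and of $(A,Z)$. Thus A4$'$ also holds, $\Psi=0$, and $D=2D^R$ is bounded with mean zero and positive variance.

\subsection{Example 1: The sampling term and the denominators}
Take $\hat\pi_z=1/4+dz$ with $0<d\le1/2$. Then $\hat\Psi_X=0$ and $\rho_n^\circ=\rho_n=0$, while
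\[
\Psi_{os}-\Psi=\Pn D/(2d).
\]
For $d=1/2$ every nuisance is exact, and the central limit theorem contradicts (\ref{e:printed}). For $d=1/4$ the error is $2\Pn D$, so (\ref{e:b}) needs a consistency condition. For $d=1/n$ the nuisance fits stay in a parametric class and all denominators are nonzero, yet the error diverges in probability.

\subsection{Example 2: The first product}
Let $\omega$ be a positive zero of the sine function. In the arm $z=1$, for $s\le1$, take
\[
\hat S_1(s)=\frac{e^{-s}}{1-\sin(\omega s)/(2\omega)},\qquad
\hat G_1(s)=\frac{e^{-s}}{1+\{1-\cos(\omega s)\}/(2\omega)}.
\]
Both curves start at one. Since $\omega>3$, their logarithmic derivatives are at most $-2/5$, so both decrease. Also $\hat F_1(1)=F_1(1)$, so $\rho_n^\circ=0$. But $m_1=\sin(\omega s)/(2e\omega)$ and $w_1-1=\{1-\cos(\omega s)\}/(2\omega)$, and Lemma \ref{l:bias} gives
\[
\mathcal R_n=\frac1{2e\omega}\int_0^1\{1-\cos(\omega s)\}\cos(\omega s)\,ds=-\frac1{4e\omega}.
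\]
For fixed $\omega$ the estimator is therefore inconsistent, and adding $\Pn D$ does not rescue (\ref{e:printed}).

Using supremum norms in both factors does not rescue it either. For $\omega\asymp n^{1/3}$ their product is $O(n^{-2/3})$, while the bias has order $n^{-1/3}$, as does $b_1$. Conditions C1--C3 hold here. In particular, by (\ref{e:cont}) the functions $\hat\phi$ form a sequence converging uniformly at rate $1/\omega$. They are covered by $O(1/\eta)$ brackets of width $\eta$, and so form a Donsker class.

\subsection{Example 3: The censoring assumption}
Let $t=2$ and $T^a=3-a$, so that $\Psi=1$. Given $(A,Z)$, let $C=3$ if $A=0$, and let $C$ be uniform on $\{1,3\}$ if $A=1$. Assumption A4 holds because $T$ is a function of $A$. At the true nuisances,
\[
J=\frac{\ind(C=3)(A-\pi_Z)}{1-\pi_Z/2},\qquad E(J\mid Z=z)=-\frac{\pi_z(1-\pi_z)}{2-\pi_z}.
\]
Hence $E(D)=2(-3/20+3/28)=-3/35$. Under A4 alone, $D$ need not be an influence function, and $\Psi_{os}$ can be inconsistent even when every nuisance is known.

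\section{Discussion}\label{s:dis}
The double robustness and efficiency claimed by LTC survive the corrections above, and both follow from the identity (\ref{e:bias}). The identity itself needs neither consistency nor uniform positivity.

The bound $\rho_n$ can be adapted to the time scale. If all curves move only on a fixed finite grid, the variation and supremum norms are equivalent. If hazard rates $\lambda_z,\hat\lambda_z$ exist, (\ref{e:dm}) gives $|dm_z|\le|\lambda_z-\hat\lambda_z|\,ds$. Then $b_z$ may be replaced by the product of the $L_2(P\times ds)$ norms of $g_z-\hat g_z$ and $\lambda_z-\hat\lambda_z$, as in Rytgaard et al.\ (2023). For step-function fits of continuous curves, the variation norms do not tend to zero (Ying, 2023). The bound still gives double robustness there, but asymptotic linearity must be checked on the exact remainder $\mathcal R_n$.

\section*{Supplementary Materials}
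Theorem \ref{t:main} is proved in Sections S2 and S4, and it does not depend on Theorem \ref{t:eif}. We omit the subscript $z$ when working within one arm.

\subsection*{S1. Proof of Theorem \ref{t:id}}
By A1 and A5, $R=R^0+A(R^1-R^0)$. With $\tau=E(R^1-R^0\mid X,U)$, A6 gives
\[
E(R\mid Z,X)=E(R^0\mid Z,X)+E\{\tau\,E(A\mid Z,X,U)\mid Z,X\}.
\]
Under A7(1), the law of $U$ given $(Z,X)$ does not depend on $Z$. The first term is then free of $Z$ by A6, and the contrast of the second is $E(\tau\mid X)\Psi^A_X$. Under A7(2), the first term is free of $Z$ because $Z$ is binary, and the second equals $E(\tau\mid X)\pi_Z$. In both cases $\Psi^R_X=E(\tau\mid X)\Psi^A_X$. \qed

\subsection*{S2. Proof of Lemma \ref{l:bias}}
Right-continuous functions of bounded variation obey the product rule $d(fu)=f\,du+u^-df$. Apply it to the constant $\hat q\hat S=\hat S(t)$ and to $m=\hat S(t)-\hat qS$:
\begin{equation}\label{e:dm}
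d\hat q=\hat q\,d\hat\Lambda,\qquad dm=\hat q\,dF-S^-d\hat q .
\end{equation}
The first equation gives
\begin{equation}\label{e:J}
\hat J=\int\frac{\hat q\,dN-\ind(\tilde T\ge s)\,d\hat q}{\hat G^-}.
\end{equation}
Since $\hat q$ is nondecreasing with values in $[0,1]$, we have $|\hat J|\le1/\hat G^-(t)$. By Fubini's theorem, (\ref{e:obs}) and the second equation in (\ref{e:dm}), $E(\hat J\mid Z,X)=\int(G^-/\hat G^-)\,dm$. Averaging over $Z$,
\begin{equation}\label{e:mean}
E(\hat D^R-\hat\Psi_X\hat D^A\mid X)=\nabla\Bigl\{\int w_z\,dm_z-\hat\Psi_Xv_z(\pi_z-\hat\pi_z)\Bigr\}.
\end{equation}
Write $w_z=1+(w_z-1)$ and $v_z=1+(v_z-1)$. Since $\int dm_z=F_z(t)-\hat F_z(t)$, the two ones contribute
\[
\Psi^R_X-\hat\Psi^R_X-\hat\Psi_X(\Psi^A_X-\hat\Psi^A_X)=\Psi^A_X(\Psi_X-\hat\Psi_X).
\]
Adding $\hat\Psi^A_X(\hat\Psi_X-\Psi_X)$ to both sides of (\ref{e:mean}) gives (\ref{e:bias}). \qed

\subsection*{S3. Proof of Theorem \ref{t:eif}}
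Lemma \ref{l:bias} with the fit equal to the truth gives $E(\phi)=\Psi$. Now apply it with $P_\eps$ as the truth and the nuisances of $P$ as the fit. Denoting the conditional bias by $r_\eps$, we get
\[
\Psi+\eps E(Dh)-\Psi(P_\eps)=E\{(1+\eps h)\,r_\eps(X)\}.
\]
It suffices to show that $r_\eps/\eps\to0$ boundedly. Where $|\Psi^A_X|<c_h$, the law given $X$ is unchanged and $r_\eps=0$.

Elsewhere, the laws given $X$ or $(Z,X)$ change by a density factor $1+O(\eps)$, uniformly. So do $\gamma$, $\pi$, $G^-S^-$ and $d\Lambda$, which are conditional probabilities or ratios of them. By (\ref{e:dm}),
\[
dm=S_\eps^-(q\,d\Lambda_\eps-dq)=O(\eps)\,S_\eps^-\,dq,\qquad
wS_\eps^-=\frac{v\,G_\eps^-S_\eps^-}{G^-}=\{1+O(\eps)\}S^- .
\]
The first equation gives $m=O(\eps)$. Since $q\ge S(t)>0$, it follows that $\delta_\eps=\max_z|F_{z,\eps}-F_z|_\infty$ tends to zero for almost every $X$, and $\delta_\eps\le1$. The second equation gives $(w-1)S^-_\eps=O(|\eps|+\delta_\eps)$. As $\int dq\le1$, the integrals in (\ref{e:bias}) are $O\{|\eps|(|\eps|+\delta_\eps)\}$. The other two terms have the same bound because $|\Psi^A_X|\ge c_h$. Hence $r_\eps/\eps=O(|\eps|+\delta_\eps)$, as required. The scores are dense, so $D$ is the only mean-zero gradient and is the EIF. \qed

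\subsection*{S4. Proof of Theorem \ref{t:main}}
Work on the event where C1 and C2 hold, and let $K$ denote constants depending only on $c$. Theorem \ref{t:id} and Lemma \ref{l:bias} give the exact decomposition
\begin{equation}\label{e:dec}
\Psi_{os}-\Psi=(\Pn-P)\hat\phi+\mathcal R_n .
\end{equation}
The first term is $O_p(n^{-1/2})$ by C1, which proves (\ref{e:a}).

\emph{The remainder.} For $f$ left-continuous and $u$ right-continuous, both of bounded variation, and $y\le t$,
\begin{equation}\label{e:ibp}
\Bigl|\int_{(0,y]}f\,du\Bigr|\le\min\bigl\{|f|_\infty|u|_V,\ 2|f|_V|u|_\infty\bigr\}.
\end{equation}
The first bound is immediate and the second is integration by parts. Take $f=w-1=(g-\hat g)/\hat g$ and $u=m=\hat q(F-\hat F)$. The multipliers $1/\hat g\le c^{-2}$ and $\hat q\le1$ are positive and monotone, so they increase either norm by at most a factor $K$. Also $|v-1|\le|\gamma-\hat\gamma|/c$ and $|\hat\Psi_X|\le1/c$. The Cauchy--Schwarz inequality, applied to each term of (\ref{e:bias}), gives $|\mathcal R_n|\le K\rho_n$.

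\emph{The linear term.} Under C3, the true nuisances inherit the bounds in C2. Since $\hat q-q=\{m(t)-m\}/S$, we have $|\hat q-q|_\infty\le2\delta/S(t)$. Subtract from (\ref{e:J}) its value at the truth, replacing first $\hat G$ by $G$ and then $\hat q$ by $q$. By (\ref{e:ibp}), $|\hat J-J|\le K\delta/S_Z(t)$. On the range allowed by C2, $\hat\phi$ is a bounded Lipschitz function of $\hat J$ and the $\hat\gamma_z,\hat\pi_z,\hat F_z(t)$. Therefore
\begin{equation}\label{e:cont}
|\hat\phi-\phi|\le K\min\{1,\delta/S_Z(t)\}.
\end{equation}
Since $S_Z(t)>0$ almost surely, C3 gives $\|\hat\phi-\phi\|=o_p(1)$. Lemma 19.24 of van der Vaart (1998) states that if random functions $\hat f$ lie in a $P$-Donsker class and $\|\hat f-f\|=o_p(1)$ for some $f\in L_2(P)$, then $(\Pn-P)(\hat f-f)=o_p(n^{-1/2})$. So the first term of (\ref{e:dec}) is $\Pn D+o_p(n^{-1/2})$, which proves (\ref{e:b}). \qed

\subsection*{S5. Proof of Corollary \ref{c:dep}}
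Relations (\ref{e:obs}) now hold given $(A,Z,X)$. Put $p_{az}=\Pr(A=a\mid Z=z,X)$, and define $w_{az},m_{az}$ from the curves indexed by $(a,z)$. The right side of (\ref{e:mean}) becomes
\[
\nabla\Bigl\{\sum_ap_{az}\int w_{az}\,dm_{az}-(\hat\Psi_X-\hat\kappa_z)v_z(\pi_z-\hat\pi_z)\Bigr\}.
\]
Because $\sum_ap_{az}m_{az}(t)+\hat\kappa_z(\pi_z-\hat\pi_z)=F_z(t)-\hat F_z(t)$, the ones contribute the same amount as in S2. So (\ref{e:bias}) holds with two changes inside the braces: the integral is averaged over $a$ with weights $p_{az}$, and $\hat\Psi_X$ becomes $\hat\Psi_X-\hat\kappa_z$. Both $p_{az}$ and $|\hat\kappa_z|$ are at most one. Sections S3 and S4 therefore apply to each pair $(a,z)$, with the hazards along $P_\eps$ defined given $(A,Z,X)$. \qed

\subsection*{S6. Remarks on Condition C1}
\emph{Sample splitting.} With a fixed number of equal folds, apply (\ref{e:dec}) to each fold, conditionally on its training data. Chebyshev's inequality gives $(\Pn-P)f=O_p(n^{-1/2}\|f\|)$ for $f=\hat\phi$ and for $f=\hat\phi-\phi$. Theorem \ref{t:main} then holds without C1, with $\mathcal R_n$ and $\rho_n$ averaged over folds.

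\emph{Donsker nuisances.} Suppose $d\hat\Lambda_z=\hat\lambda_z\,d\hat\nu$, where $\hat\nu$ is a probability measure on $(0,t]$ free of $X$, and $\hat\lambda_z$ has one-sided limits in time. Cox, discrete-time and smooth fits have this form. Assume C2 and $\hat S_z(t)\ge c$. Assume also that one uniformly bounded Donsker class contains $\hat\gamma_z$, $\hat\pi_z$ and the values of $\hat F_z,\hat G_z^-,\hat\lambda_z$ at $\tilde T\wedge t$ and at each fixed $s\le t$.

Then $\hat\phi$ is built from these functions, $A$, $Z$, $N(t)$ and the indicators $\ind(\tilde T\ge s)$ by Lipschitz operations and one average over $\hat\nu$. That average is a pointwise limit of convex combinations, as one sees by approximating the distribution function of $\hat\nu$ uniformly by step functions. Lipschitz operations, convex combinations and pointwise sequential limits preserve uniformly bounded Donsker classes (van der Vaart and Wellner, 1996, Section 2.10). Hence C1 holds.

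\end{document}
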